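\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\ic}{\mathbin{\square}}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cco}{\overline{co}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\large\bf The Number of Summands at Which Fenchel Duality Forces Near Convexity, with Applications to Optimal Value Functions}
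\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
{\bf Abstract.} The conjugate sum rule extends from convex to int-nearly convex functions. This paper determines the Banach spaces in which it extends no further. We consider coercive functions that satisfy a weak form of lower semicontinuity and whose biconjugates have domains with nonempty interior. The rule is required for all translates for which these interiors meet. Let $\kappa(X)$ be the least number of summands for which this requirement forces int-near convexity. Our main result is that every integer $m\ge2$ equals $\kappa(X)$ for some Banach space $X$ with separable dual. Below the threshold, the rule is satisfied by nonconvex Lipschitz functions and by indicators of nonconvex closed bounded sets. We characterize $\kappa(X)$ geometrically, prove that $\kappa(X)=2$ is equivalent to the Radon--Nikod\'ym property, and show that $\kappa(L^1[0,1])=3$. The rule for arbitrarily many translates of one function forces int-near convexity exactly when $X$ contains no copy of $c_0$. As an application, we obtain a sharp converse to the conjugate formula for optimal value functions under translations and linear perturbations of the data.\\[1ex]
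{\bf Keywords.} Nearly convex sets and functions, Fenchel conjugates, optimal value functions, dentability, Radon--Nikod\'ym property, martingales\\[1ex]
{\bf 2020 Mathematics Subject Classification.} 46N10, 49N15, 46B22, 90C26
}

\section{Introduction}

Much of duality theory in optimization rests on the \emph{conjugate sum rule}
\begin{equation}\label{rule}
(g_1+\cdots+g_m)^*=g_1^*\ic\cdots\ic g_m^*,
\end{equation}
where $\ic$ denotes infimal convolution. For convex functions it holds under an interiority condition; see \cite{Z}. Convexity can be relaxed to the near convexity of Minty \cite{Minty}, as in the finite-dimensional theory of \cite{BGW,NTY}. Long, Mordukhovich, Nam, and White \cite{LMNW} carried out such a relaxation in infinite dimensions for \emph{int-nearly convex} data. They obtained rules for support functions of intersections, for conjugates of optimal value functions, and for $\ve$-subdifferentials of sums \cite[Lemma~5.2, Theorem~5.3, Lemma~6.1]{LMNW}.

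We ask whether int-near convexity can be relaxed in its turn. A single instance of \eqref{rule} may hold by accident. The assumption of \cite{LMNW}, however, is invariant under translations, so it yields \eqref{rule} for all translates $g_i=f_i(z_i+\cdot)$ satisfying the interiority condition. In terms of optimization, it gives
\begin{equation}\label{duality}
\inf_{x\in X}\Big\{\sum_{i=1}^m f_i(z_i+x)-\la x^*,x\ra\Big\}
=\max_{x_1^*+\cdots+x_m^*=x^*}\ \sum_{i=1}^m\big(\la x_i^*,z_i\ra-f_i^*(x_i^*)\big)
\end{equation}
for all such $z_i$ and all $x^*\in X^*$. We call this property the \emph{stable sum rule}. We study it for the \emph{admissible} functions of Definition~\ref{adm}. These include all continuous real-valued functions with at least linear growth and the indicators of all closed bounded sets with nonempty interior.

Whether the stable sum rule forces int-near convexity depends on the space and also on the \emph{number of summands}. Our main construction gives, for each $m\ge2$, a Banach space with separable dual that has two properties:
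\begin{itemize}
\item Some nonconvex coercive Lipschitz function $f$ satisfies \eqref{duality}, with $f_1=\cdots=f_m=f$, for all $z_1,\ldots,z_m$ and $x^*$.
\item Any $m+1$ admissible functions obeying the stable sum rule are int-nearly convex.
\end{itemize}
The resulting conditions on Banach spaces form a strict infinite hierarchy. It begins with the Radon--Nikod\'ym property (RNP), and each of its members excludes copies of $c_0$.

Several earlier works are related. For a fixed pair of nonconvex functions, Correa, Hantoute, and L\'opez \cite{CHL} connect additivity of the closed convex hull with conjugate and $\ve$-subdifferential sum rules. Proposition~\ref{reform} and Remark~\ref{rem} below are elementary statements of that kind. Convexity is deduced from properties of the minimizers of linear perturbations of one function in \cite{VHZ,RS}. On the geometric side, directions in which finitely many points of a ball can move simultaneously define the almost square spaces of \cite{ALL}, all of which contain $c_0$. Our condition concerns a fixed number of points and does not force a copy of $c_0$. The construction adapts the Poulsen-type subsets of $c_0$ of Argyros, Odell, and Rosenthal \cite{AOR} and uses the interpolation method of Davis, Figiel, Johnson, and Pe{\l}czy\'nski \cite{DFJP}. To our knowledge, neither the converse theorems nor the hierarchy have appeared before.

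Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:geo} reduces the problem to a dentability condition for several points at a time. Section~\ref{sec:ends} treats two summands and arbitrarily many summands, and Section~\ref{sec:L1} computes the threshold of $L^1$. The main construction is in Section~\ref{sec:main}. Section~\ref{sec:opt} applies the results to optimal value functions, and Section~\ref{sec:end} lists some remaining questions.

All spaces are real Banach spaces. The closed unit ball is $\B$, the distance function of a set $A$ is $d_A$, and its indicator function is $\delta_A$.

\section{Basic Definitions and Preliminaries}\label{sec:pre}

This section introduces the class of functions under study and collects the known results that we use.

Following \cite{LMNW}, a set $\Omega$ is \emph{int-nearly convex} if $C\subset\Omega\subset\overline C$ for some convex set $C$ with nonempty interior. A function or a set-valued mapping is int-nearly convex if its epigraph or graph, respectively, is. The lower semicontinuous (l.s.c.) hull of $f$ is $\overline f$, and the biconjugate $f^{**}$ is regarded as a function on $X$. We use three standard facts; see \cite{Z}.
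\begin{itemize}
\item[(F1)] If $f$ is proper and bounded from below, then $\epi f^{**}=\cco(\epi f)$.
\item[(F2)] A proper l.s.c.\ convex function $h$ is continuous and subdifferentiable on $\inte(\dom h)$, and $\inte(\epi h)=\{(x,\lambda)\mid x\in\inte(\dom h),\ \lambda>h(x)\}$.
\item[(F3)] Rule \eqref{rule} holds, with the infimum attained, for proper l.s.c.\ convex functions whose domains have a common interior point.
\end{itemize}

\begin{definition}\label{adm}
A function $f\colon X\to(-\infty,\infty]$ is \emph{admissible} if:
\begin{itemize}
\item[(A1)] $f$ is \emph{coercive}, meaning that $f\ge\alpha\|\cdot\|-\beta$ for some $\alpha>0$ and $\beta\in\R$;
\item[(A2)] the set $D_f:=\inte(\dom f^{**})$ is nonempty;
\item[(A3)] $\inte\overline{\epi f}\subset\epi f$.
\end{itemize}
\end{definition}

The bound in (A1) is inherited by $f^{**}$. Condition (A3) holds for all l.s.c.\ functions. Every coercive int-nearly convex function is admissible by \cite[Proposition~3.1]{LMNW}.

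\begin{proposition}\label{inc}
An admissible function $f$ is int-nearly convex if and only if $\overline f=f^{**}$ on $D_f$. In this case $f=f^{**}$ on $D_f$.
\end{proposition}
\begin{proof}
If $f$ is int-nearly convex, then $\overline{\epi f}$ is convex, and (F1) gives $\overline f=f^{**}$. Conversely, let $\overline f=f^{**}$ on $D_f$ and fix $z\in D_f$. For $y\in\dom f^{**}$ we have
\[
f^{**}(y)\le\overline f(y)\le\liminf_{t\uparrow1}f^{**}\big(z+t(y-z)\big)\le f^{**}(y).
\]
Thus $\overline{\epi f}=\epi f^{**}$. The nonempty open convex set $C:=\inte(\epi f^{**})$ satisfies $C\subset\epi f\subset\overline C$ by (A3). The first inclusion and (F2) give $f=f^{**}$ on $D_f$.
\end{proof}

\begin{definition}\label{stable}
A tuple $(f_1,\ldots,f_m)$ of admissible functions obeys the \emph{stable sum rule} if \eqref{rule} holds for $g_i:=f_i(z_i+\cdot)$ whenever $z_i\in D_{f_i}$, $i=1,\ldots,m$.

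The space $X$ is \emph{$m$-rigid} if every $m$-tuple obeying this rule consists of int-nearly convex functions. The \emph{threshold} $\kappa(X)$ is the least $m\ge2$ for which $X$ is $m$-rigid, and $\kappa(X):=\infty$ if there is no such $m$.
\end{definition}

A common translation of the $g_i$ does not affect the validity of \eqref{rule}. Hence the definition covers exactly those translates for which the sets $D_{g_i}$ have a common point. For two int-nearly convex functions, this is the qualification condition of \cite[Lemma~6.1]{LMNW}. For real-valued functions it is no restriction.

\begin{proposition}\label{reform}
A tuple of admissible functions obeys the stable sum rule if and only if
\begin{equation}\label{test}
\Big(\sum_{i=1}^mf_i(z_i+\cdot)\Big)^{**}(0)\le\sum_{i=1}^mf_i^{**}(z_i)\quad\text{for all }z_i\in D_{f_i}.
\end{equation}
The infimum in \eqref{rule} is then attained. In particular, every tuple of coercive int-nearly convex functions obeys the rule.
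\end{proposition}
\begin{proof}
Put $G:=\sum_i g_i$ and $H:=\sum_i g_i^{**}$, so that $H\le G^{**}$. By (F3), the right-hand side of \eqref{rule} equals $H^*$ and is attained. Hence \eqref{rule} is equivalent to $G^{**}=H$, which implies \eqref{test}.

Conversely, \eqref{test} gives $G^{**}\le H$ on $O:=\bigcap_i(D_{f_i}-z_i)$. If $y\in\dom H$, then $ty\in O$ for $0\le t<1$, and letting $t\uparrow1$ yields $G^{**}(y)\le H(y)$. The last assertion follows from $G^{**}(0)\le G(0)$ and Proposition~\ref{inc}.
\end{proof}

\begin{remark}\label{rem}
(i) For real-valued admissible functions, the stable sum rule is equivalent to the validity of
\[
\partial_\ve G(x)=\bigcup\Big\{\sum_i\partial_{\ve_i}g_i(x)\;\Big|\;\ve_i\ge0,\ \sum_i\ve_i=\ve\Big\}
\]
for all translates, all $x$, and all $\ve\ge0$. Indeed, $x^*\in\partial_\ve G(x)$ means that $G(x)+G^*(x^*)-\la x^*,x\ra\le\ve$. The attained rule \eqref{rule} splits this quantity into the corresponding quantities for the $g_i$. For the converse, given $x^*\in\dom G^*$, take $\ve$ equal to this quantity.

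(ii) Neither (A1) nor (A3) can be omitted from the converse theorems below. On $\R$, both $\max\{0,1-|\cdot|\}$ and $\delta_{[-1,1]\setminus\{0\}}$ satisfy \eqref{test} for any number of their translates, and neither is int-nearly convex.
\end{remark}

A random vector is \emph{simple} if it has finitely many values and \emph{centered} if its mean is zero. Values of probability zero are discarded. Suppose that a centered simple vector $\xi$ has values $y_j$ with probabilities $p_j$, and let $0<t_j\le1$. The vector $\xi'$ with values $t_jy_j$ and probabilities proportional to $p_j/t_j$ is again centered. We call it a \emph{shortening} of $\xi$. Since $\sum_jp_j/t_j\ge1$, we have
\begin{equation}\label{short}
\E b(\xi')\le\E b(\xi)\quad\text{for every convex }b\ge0\text{ with }b(0)=0.
\end{equation}

Besides the scalar martingale convergence theorem, we need two results from Banach space theory. Recall that a set $A$ is \emph{dentable} if for every $r>0$ some $z\in A$ lies outside $\cco\{x\in A\mid\|x-z\|\ge r\}$.
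\begin{itemize}
\item[(B1)] If $X$ has the RNP, then all its nonempty bounded subsets are dentable. Otherwise, some nonempty bounded convex subset is not dentable. The space $L^1[0,1]$ fails the RNP. See \cite{DU}.
\item[(B2)] Suppose that $X$ contains no isomorphic copy of $c_0$, and let $\ve_i$ be independent symmetric signs. If $y_i\in X$ and $\sup_n\E\|\sum_{i\le n}\ve_iy_i\|<\infty$, then $\sum_i\ve_iy_i$ converges almost surely. In particular, $y_n\to0$. This is the theorem of Hoffmann-J{\o}rgensen and Kwapie\'n \cite{HJ,Kw}.
\end{itemize}

\section{Geometric Characterization of Rigid Spaces}\label{sec:geo}

Here we express $m$-rigidity in terms of bounded convex sets.

\begin{definition}
Let $k\ge1$. A nonempty bounded convex set $A\subset X$ is \emph{$k$-nondentable} if there is $r>0$ such that
\[
0\in\cco\big\{y\in X\;\big|\;\|y\|\ge r,\ z_i+y\in A\text{ for }i=1,\ldots,k\big\}\quad\text{for all }z_1,\ldots,z_k\in A.
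\]
\end{definition}

For $k=1$ this is ordinary nondentability. A $(k+1)$-nondentable set is $k$-nondentable, since points may be repeated.

The first lemma shows that a summand which is not int-nearly convex forces the biconjugates of the other summands to be almost affine along common directions.

\begin{lemma}\label{flat}
Let $f_0$ be admissible and not int-nearly convex. There is $r>0$, depending only on $f_0$, with the following property. Suppose that $(f_0,f_1,\ldots,f_k)$ obeys the stable sum rule, and put $h_i:=f_i^{**}$. Then for any $z_i\in D_{f_i}$, $1\le i\le k$, and $\eta>0$ there is a centered simple vector $\xi$ such that
\[
\|\xi\|=r,\qquad z_i+\xi\in D_{f_i}\quad(1\le i\le k),\qquad\E\sum_{i=1}^kh_i(z_i+\xi)<\sum_{i=1}^kh_i(z_i)+\eta.
\]
\end{lemma}
\begin{proof}
Proposition~\ref{inc} provides $z_0\in D_{f_0}$ with $\overline{f_0}(z_0)>h_0(z_0)$. Since $h_0$ is continuous at $z_0$, there are $r,\gamma>0$ such that $f_0\ge h_0+\gamma$ on $z_0+3r\B$. Choose $z_i^*\in\partial h_i(z_i)$ for $0\le i\le k$ and define
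\begin{align}
b(y)&:=\sum_{i=1}^k\big(h_i(z_i+y)-h_i(z_i)-\la z_i^*,y\ra\big),\label{breg}\\
G(y)&:=\sum_{i=0}^k\big(f_i(z_i+y)-h_i(z_i)-\la z_i^*,y\ra\big).\notag
\end{align}
Every term in these sums is nonnegative. Moreover, $G\ge b$ on $X$ and $G\ge\gamma$ on $3r\B$.

By \eqref{test} we have $G^{**}(0)=0$. Thus (F1) yields simple vectors $\zeta_n$ with $\E\zeta_n\to0$ and $\E G(\zeta_n)\to0$. The probability of $\|\zeta_n\|\le3r$ tends to zero, and so does the contribution of this event to the mean. After conditioning on its complement, we may assume that
\[
\|\zeta_n\|>3r,\qquad\E\zeta_n\to0,\qquad\E b(\zeta_n)\to0.
\]
The vector $\xi_n:=(\zeta_n-\E\zeta_n)/2$ is centered, and $\|\xi_n\|\ge r$ for large $n$. For large $n$ we also have $z_i+\xi_n\in D_{f_i}$, because this point is the midpoint of $z_i+\zeta_n\in\dom h_i$ and $z_i-\E\zeta_n\in D_{f_i}$. Convexity of $b$ and its continuity at $0$ give
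\[
\E b(\xi_n)\le\tfrac12\E b(\zeta_n)+\tfrac12b(-\E\zeta_n)\to0.
\]
Take $n$ large and shorten $\xi_n$ to a vector $\xi$ of norm $r$. By \eqref{short}, $\E b(\xi)<\eta$. This is the required inequality, since $\xi$ is centered.
\end{proof}

To pass from functions to sets, we need directions along which the $h_i$ are almost constant.

\begin{lemma}\label{toset}
If $(f_0,f_1,\ldots,f_k)$ obeys the stable sum rule and $f_0$ is not int-nearly convex, then $X$ contains a $k$-nondentable set.
\end{lemma}
\begin{proof}
Keep $r$ and $h_i$ from Lemma~\ref{flat}, and put $r':=r/(2k+2)$. Choose $c$ so that the bounded convex sets $U_i:=\{z\in D_{f_i}\mid h_i(z)<c\}$, $1\le i\le k$, are nonempty. It suffices to prove that
\begin{equation}\label{joint}
0\in\cco\big\{y\;\big|\;\|y\|\ge r',\ z_i+y\in U_i\text{ for }1\le i\le k\big\}\quad\text{for all }z_i\in U_i.
\end{equation}
Indeed, $U_1+\cdots+U_k$ is then $k$-nondentable: given $k$ points of this sum, apply \eqref{joint} with $z_i$ equal to the $i$th summand of the $i$th point.

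Fix $z_i\in U_i$ and $z_i^*\in\partial h_i(z_i)$, and let $b$ be given by \eqref{breg}. Put
\[
O:=\bigcap_{i=1}^k(D_{f_i}-z_i),\qquad\Lambda y:=\big(\la z_i^*,y\ra\big)_{i=1}^k\in\R^k,\qquad q(y):=b(y)+\|\Lambda y\|_1.
\]
For each $i$ we have $h_i(z_i+y)\le h_i(z_i)+q(y)$. Together with coercivity, this gives $\sigma,C>0$ such that, for $y\in O$,
\begin{equation}\label{alt}
q(y)<\sigma\ \Longrightarrow\ z_i+y\in U_i\text{ for all }i,\qquad\quad q(y)\ge\sigma\ \Longrightarrow\ \|y\|\le Cq(y).
\end{equation}

Let $\eta>0$. Start with $M_0=0$ and apply Lemma~\ref{flat} successively at the points $z_i+M_n$, with tolerance $2^{-n-1}\eta$. This produces a martingale $(M_n)$ of simple $O$-valued vectors with
\[
\|M_{n+1}-M_n\|=r,\qquad\E\sum_{i=1}^kh_i(z_i+M_n)<\sum_{i=1}^kh_i(z_i)+\eta.
\]
Hence $\E b(M_n)<\eta$, and $\sup_n\E\|M_n\|<\infty$ by coercivity. The martingale $(\Lambda M_n)$ converges almost surely and has uniformly bounded increments. We may therefore fix $n$ with $\E\|\Lambda(M_{n+1}-M_n)\|_1<\eta$.

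Let $y_j$ be the values of $M_n$ and $p_j$ their probabilities. Let $\Delta_j$ have the conditional law of $M_{n+1}-M_n$ given $M_n=y_j$. The vector $p=(p_j)$ belongs to the polytope
\[
W:=\Big\{w\ge0\;\Big|\;\sum_jw_j=1,\ \sum_jw_j\Lambda y_j=0\Big\}.
\]
A vertex $w$ of $W$ has at most $k+1$ nonzero entries, so $w_{j(w)}\ge1/(k+1)$ for some index $j(w)$. Put $y_w:=\sum_jw_jy_j$ and
\[
\zeta_w:=\begin{cases}y_w&\text{if }\|y_w\|\ge r',\\ y_w+w_{j(w)}\Delta_{j(w)}&\text{otherwise.}\end{cases}
\]
In both cases $\zeta_w\in O$, $\|\zeta_w\|\ge r'$, and $\E\zeta_w=y_w$. Convexity of $b$, Jensen's inequality $b(y_j)\le\E b(y_j+\Delta_j)$, and $\Lambda y_w=0$ give
\[
\E q(\zeta_w)\le\sum_jw_j\big(\E b(y_j+\Delta_j)+\E\|\Lambda\Delta_j\|_1\big).
\]
Write $p$ as a convex combination of vertices of $W$ and mix the $\zeta_w$ with the same weights. The result is a centered simple vector $\zeta\in O$ with $\|\zeta\|\ge r'$ and $\E q(\zeta)<2\eta$.

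The event $q(\zeta)\ge\sigma$ has probability at most $2\eta/\sigma$. By \eqref{alt}, its contribution to $\E\zeta$ has norm at most $2C\eta$. The conditional mean of $\zeta$ given $q(\zeta)<\sigma$ thus tends to zero as $\eta\downarrow0$. This proves \eqref{joint}.
\end{proof}

Next we put a $k$-nondentable set into a convenient form.

\begin{lemma}\label{open}
Suppose that $X$ contains a $k$-nondentable set. Then there is a bounded open convex set $U\supset2\inte\B$ such that any $z_1,\ldots,z_k\in U$ admit a centered simple vector $\xi$ with $\|\xi\|=1$ and $z_i+\xi\in U$ for all $i$.
\end{lemma}
\begin{proof}
After a translation and a dilation, the given set $A$ contains $0$ and satisfies the definition with $r=2$. Let $U:=A+2\inte\B$ and write $z_i=a_i+u_i$ with $a_i\in A$ and $\|u_i\|<2$. There is a simple vector $\zeta$ such that $\|\zeta\|\ge2$, $a_i+\zeta\in A$, and $\|\E\zeta\|<\min\{1,2-\|u_i\|\}$ for all $i$. Then $\|\zeta-\E\zeta\|\ge1$ and $z_i+\zeta-\E\zeta\in U$. Shorten $\zeta-\E\zeta$ to norm one.
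\end{proof}

\begin{theorem}\label{char}
For a Banach space $X$ and an integer $m\ge2$, the following are equivalent:

{\bf(i)} $X$ is not $m$-rigid.

{\bf(ii)} $X$ contains an $(m-1)$-nondentable set.

{\bf(iii)} There are a nonconvex coercive Lipschitz function $f\colon X\to\R$ and a nonconvex closed bounded set $\Omega$ with nonempty interior such that every $m$-tuple with entries in $\{f,\delta_\Omega\}$ obeys the stable sum rule.

Consequently, $X$ is $m$-rigid if and only if $m\ge\kappa(X)$.
\end{theorem}
\begin{proof}
Lemma~\ref{toset} gives (i)$\Rightarrow$(ii). Since an l.s.c.\ int-nearly convex function is convex, (iii) implies (i).

Assume (ii), and take $U$ from Lemma~\ref{open} with $k=m-1$. Define
\[
\rho:=\frac1{3m},\qquad f:=d_U+\max\{0,\rho-\|\cdot\|\},\qquad\Omega:=\overline U\setminus\rho\inte\B.
\]
Outside $\rho\inte\B$, the functions $f$ and $\delta_\Omega$ agree with their l.s.c.\ convex minorants $d_U$ and $\delta_{\overline U}$. If $\|x\|<\rho$ and $\|y\|=1$, then both functions vanish at $x\pm y$. Therefore $f^{**}=d_U$ and $\delta_\Omega^{**}=\delta_{\overline U}$. Both functions are admissible, and their values at $0$ show that they are nonconvex.

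We verify \eqref{test} for $f_i\in\{f,\delta_\Omega\}$, writing $h_i:=f_i^{**}$. If $\|z_i\|\ge\rho$ for all $i$, then $f_i(z_i)=h_i(z_i)$ and the inequality is immediate. Otherwise we may assume that $\|z_m\|<\rho$. Let $\eta>0$. For $i<m$, put $u_i:=z_i\in U$ if $f_i=\delta_\Omega$, and choose $u_i\in U$ with $\|z_i-u_i\|<d_U(z_i)+\eta$ if $f_i=f$. Apply Lemma~\ref{open} to $u_1,\ldots,u_{m-1}$, and let $y_j$ be the values of the resulting vector. Then
\[
h_i(z_i+ty_j)\le h_i(z_i)+\eta\quad\text{for }0\le t\le1\text{ and }1\le i\le m.
\]
For $i=m$ this holds because $z_m+ty_j\in2\inte\B\subset U$.

Each set $\{t\mid\|z_i+ty_j\|<\rho\}$ is an interval of length at most $2\rho$. As $2m\rho<1$, for every $j$ there is $t_j\in(0,1]$ with $\|z_i+t_jy_j\|\ge\rho$ for all $i$. Hence
\[
\sum_if_i(z_i+t_jy_j)\le\sum_ih_i(z_i)+m\eta.
\]
The origin lies in the convex hull of the points $t_jy_j$. Letting $\eta\downarrow0$ proves \eqref{test}, and thus (iii). The last assertion follows from the monotonicity of (ii) in $m$.
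\end{proof}

\section{Two Summands and Arbitrarily Many Summands}\label{sec:ends}

We now identify the two ends of the hierarchy. The first follows at once from Theorem~\ref{char} and (B1).

\begin{corollary}\label{rnp}
A Banach space $X$ satisfies $\kappa(X)=2$ if and only if it has the RNP.
\end{corollary}

At the other end, one function is tested with every number of summands.

\begin{theorem}\label{c0}
For a Banach space $X$, the following are equivalent:

{\bf(i)} $X$ contains no isomorphic copy of $c_0$.

{\bf(ii)} An admissible function $f$ is int-nearly convex whenever the tuples $(f,\ldots,f)$ of all lengths obey the stable sum rule.

If {\rm(i)} fails, then {\rm(ii)} fails for a Lipschitz function.
\end{theorem}
\begin{proof}
Suppose that $f$ violates (ii). Put $h:=f^{**}$, fix $z\in D_f$, and take $r$ from Lemma~\ref{flat} with $f_0=f$. We choose vectors $y_1,y_2,\ldots$ of norm $r$ so that, for each $n\ge0$, the points $z_I:=z+\sum_{i\in I}y_i$, $I\subset\{1,\ldots,n\}$, belong to $D_f$ and satisfy
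\[
2^{-n}\sum_Ih(z_I)\le h(z)+1-2^{-n}.
\]
For the inductive step, apply Lemma~\ref{flat} to the $2^n$ points $z_I$ with $\eta=1/2$. Take for $y_{n+1}$ a value of $\xi$ that minimizes $\sum_Ih(z_I+\xi)$.

By coercivity, $\sup_n\E\|\sum_{i\le n}\theta_iy_i\|<\infty$ for independent variables $\theta_i$ uniform on $\{0,1\}$. The same bound holds with $1-\theta_i$ in place of $\theta_i$. Subtracting, we obtain a bound for the signs $2\theta_i-1$. Since $\|y_n\|=r$, (B2) shows that $X$ contains $c_0$.

Conversely, let $(y_n)$ be equivalent to the unit vector basis of $c_0$, scaled so that $\|\sum a_ny_n\|\ge\max|a_n|$. The set $A$ of finite sums $\sum a_ny_n$ with $|a_n|\le1$ is bounded and convex. Consider the coercive Lipschitz function
\[
f:=d_A+\max\{0,\tfrac12-\|\cdot\|\}.
\]
For every $a\in A$ we have $a\pm y_n\in A$ for large $n$. Also, an open ball of radius $1/2$ contains at most one of the points $\pm y_n$. Thus $\limsup_nf(z\pm y_n)\le d_A(z)$ for every $z\in X$. Averaging over the two signs gives
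\[
\Big(\sum_{i=1}^mf(z_i+\cdot)\Big)^{**}(0)\le\sum_{i=1}^md_A(z_i)\quad\text{for all }m\ge1\text{ and }z_i\in X.
\]
The case $m=1$ shows that $f^{**}=d_A$, so \eqref{test} holds for all $m$. Since $f(0)=1/2>f^{**}(0)$, the function $f$ is not int-nearly convex.
\end{proof}

\section{A Martingale Test and the Threshold of $L^1$}\label{sec:L1}

To bound $\kappa(X)$ from above, we must exclude nondentable sets of a given order throughout $X$. We do this by following several points at once and moving a randomly chosen one.

\begin{lemma}\label{mart}
Suppose that $X$ contains a $d$-nondentable set. Then there is a uniformly bounded martingale $Z_l=(z_l^1,\ldots,z_l^d)$ in $X^d$, relative to finite $\sigma$-algebras $\mathcal F_l$, with the following property. The tuple $Z_l$ is obtained by adding a vector $\xi_l$ to the entry of $Z_{l-1}$ with index $a_l$, where
\[
\|\xi_l\|=1,\qquad\E(\xi_l\mid\mathcal F_{l-1})=0,
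\]
and $a_l$ is uniform on $\{1,\ldots,d\}$ and independent of $(\mathcal F_{l-1},\xi_l)$.
\end{lemma}
\begin{proof}
Take $U$ from Lemma~\ref{open} with $k=d$, and let $Z_0:=0$. Given $Z_{l-1}\in U^d$, draw $\xi_l$ from the law supplied by that lemma for the entries of $Z_{l-1}$. Then draw $a_l$ independently. For every value of $a_l$ we have $Z_l\in U^d$. Let $\mathcal F_l$ be generated by $\xi_1,a_1,\ldots,\xi_l,a_l$.
\end{proof}

From now on $|\cdot|$ denotes the Euclidean norm. The next proof is in the spirit of the complex uniform convexity of $L^1$; compare \cite{DGT}.

\begin{proposition}\label{L1}
We have $\kappa(L^1[0,1])=3$.
\end{proposition}
\begin{proof}
By (B1) and Corollary~\ref{rnp}, the threshold exceeds $2$. Suppose that it exceeds $3$. Theorem~\ref{char} and Lemma~\ref{mart} then give a martingale $(Z_l)$ with $d=2$.

Write $z\in\R^2$ as $z=|z|\theta$ with $|\theta|=1$, and let $w_a$ be obtained by adding $s\in\R$ to the $a$th coordinate of $z$. With the convention $0/0=0$,
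\[
|w_a|-\la\theta,w_a\ra\ge\frac{|w_a|^2-\la\theta,w_a\ra^2}{2|w_a|}\ge\frac{s^2(1-\theta_a^2)}{2(|z|+|s|)}.
\]
The mean of $1-\theta_a^2$ over $a=1,2$ is $1/2$. Regard $Z_l$ as an $\R^2$-valued function on $[0,1]$ and put $\Phi_l:=\int_0^1|Z_l|$. Apply the inequality pointwise with $z=Z_{l-1}$ and $s=\xi_l$. The martingale property and the Cauchy--Schwarz inequality give
\[
\E\Phi_l-\E\Phi_{l-1}\ge\frac14\E\int_0^1\frac{\xi_l^2}{|Z_{l-1}|+|\xi_l|}\ge\frac14\E\frac1{\Phi_{l-1}+1}.
\]
This cannot hold for all $l$, because the $\Phi_l$ are uniformly bounded.
\end{proof}

\section{Spaces with a Prescribed Threshold}\label{sec:main}

This section contains the main construction. Fix $k\ge1$. We build a convex set in which every new coordinate direction is attached to $k$ earlier points. This makes the set $k$-nondentable. Sets of order $k+1$ will be excluded by the fact that $k$ vectors cannot span $\R^{k+1}$.

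Let $(e_n)$ be the unit vector basis of $c_0$, let $c_{00}$ be its linear span, and let $P_n$ be the projection onto the first $n$ coordinates. Choose a sequence of $k$-tuples of rational vectors of $c_{00}$ in which every such tuple occurs infinitely often. Put $K_0:=\{0\}$. Given $K_{n-1}$, let $(p_{n,1},\ldots,p_{n,k})$ be the $n$th tuple if all its entries lie in $K_{n-1}$, and the zero tuple otherwise. Define
\[
K_n:=\co\big(K_{n-1}\cup\{p_{n,1}+e_n,\ldots,p_{n,k}+e_n\}\big),\qquad K:=\bigcup_{n\ge0}K_n.
\]
Each $K_n$ is a polytope with rational vertices. Its elements are supported in $\{1,\ldots,n\}$ and have coordinates in $[0,1]$. Since $P_n(p_{l,j}+e_l)=P_np_{l,j}$ for $l>n$, induction on $l$ gives
\begin{equation}\label{proj}
P_nK=K_n.
\end{equation}

For $t\in T:=\{1,2,4,8,\ldots\}$, define a norm on $c_0$ by
\[
\psi_t(x):=\sup\big\{\la s,x\ra\;\big|\;s\in c_{00},\ \|s\|_1\le t,\ |\la s,p\ra|\le1\text{ for all }p\in K\big\}.
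\]
It satisfies
\begin{equation}\label{psi}
\|x\|_\infty\le\psi_t(x)\le t\|x\|_\infty,\qquad\psi_t\le1\ \text{ on }K.
\end{equation}
Following the scheme of \cite{DFJP}, let
\[
X_k:=\{x\in c_0\mid\|x\|<\infty\},\qquad\|x\|^2:=\sum_{t\in T}t^{-2}\psi_t(x)^2.
\]
This space is isometric to the diagonal, a closed subspace, of the $\ell^2$-sum of the spaces $(c_0,\psi_t/t)$. Hence $X_k$ is a Banach space with separable dual. By \eqref{psi}, we have $\|x\|\ge\|x\|_\infty$, and $K$ is a bounded convex subset of $X_k$.

\begin{lemma}\label{lower}
The set $K$ is $k$-nondentable in $X_k$.
\end{lemma}
\begin{proof}
Let $z_1,\ldots,z_k\in K_N$. Each $z_i$ can be written as $(q_i+w_i)/2$ with $q_i,w_i\in K_N$ and $q_i$ rational. To see this, express $z_i$ as a convex combination of vertices with weights $\lambda_v$. Choose rational weights $0\le\lambda_v'\le2\lambda_v$ of sum one, and use $\lambda'$ for $q_i$ and $2\lambda-\lambda'$ for $w_i$.

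There are infinitely many $n$ with $(p_{n,1},\ldots,p_{n,k})=(q_1,\ldots,q_k)$. For these $n$ we have $z_i+e_n/2\in K$ for all $i$, and $\|e_n/2\|\ge1/2$. Let $u_L$ be the average of $L$ distinct such vectors $e_n$. Since $e_n\in K-K$, \eqref{psi} yields
\[
\|u_L\|^2\le\sum_{t\in T}\min\{4t^{-2},L^{-2}\}\to0\quad\text{as }L\to\infty.
\]
Thus the definition holds with $r=1/2$.
\end{proof}

For the upper bound, put $d:=k+1$. Given $S=(s_1,\ldots,s_d)\in c_{00}^d$ and $Z=(z^1,\ldots,z^d)\in c_0^d$, write
\[
Sp:=\big(\la s_a,p\ra\big)_{a=1}^d\in\R^d,\qquad\la S,Z\ra:=\sum_{a=1}^d\la s_a,z^a\ra,\qquad Z(n):=\big(z^a(n)\big)_{a=1}^d\in\R^d.
\]
Let $\mathcal S_t$ be the set of all $S$ such that $\|s_a\|_1\le t$ for every $a$ and $|Sp|\le1$ for every $p\in K$. The seminorm $\Psi_t(Z):=\sup_{S\in\mathcal S_t}\la S,Z\ra$ satisfies
\begin{equation}\label{Psi}
\Psi_t(Z)\le\sum_{a=1}^d\psi_t(z^a).
\end{equation}
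The dimension count enters in the following estimate.

\begin{lemma}\label{key}
Let $S\in\mathcal S_t$ have all its entries supported in $\{1,\ldots,N\}$, and let $n>N$. There is a unit vector $v=v(S,n)\in\R^d$ such that
\begin{equation}\label{keyineq}
|\la v,Z(n)\ra|\le t\big(\Psi_t(Z)-\la S,Z\ra\big)+t^{-1}\Psi_t(Z)\quad\text{for all }Z\in c_0^d.
\end{equation}
\end{lemma}
\begin{proof}
Since $d>k$, some unit vector $v$ is orthogonal to $Sp_{n,1},\ldots,Sp_{n,k}$. Let $S^\pm$ have the entries $s_a\pm t^{-1}v_ae_n$. On $K_{n-1}$ we have $S^\pm=S$, while
\[
|S^\pm(p_{n,j}+e_n)|^2=|Sp_{n,j}\pm t^{-1}v|^2\le1+t^{-2}.
\]
By convexity, $|S^\pm p|\le1+t^{-2}$ on $K_n$. As $S^\pm p=S^\pm P_np$, the same bound holds on $K$ by \eqref{proj}. The entries of $S^\pm$ have $\ell^1$-norm at most $t+t^{-1}=t(1+t^{-2})$. Therefore $S^\pm/(1+t^{-2})\in\mathcal S_t$, and so
\[
\la S,Z\ra\pm t^{-1}\la v,Z(n)\ra\le(1+t^{-2})\Psi_t(Z).
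\]
Rearranging gives \eqref{keyineq}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For every $k\ge1$ we have $\kappa(X_k)=k+2$. Hence every integer $m\ge2$ is the threshold of a Banach space with separable dual.
\end{theorem}
\begin{proof}
The value $2$ is attained by $\ell^2$, by Corollary~\ref{rnp}. In view of Theorem~\ref{char} and Lemma~\ref{lower}, it remains to show that $X_k$ contains no $d$-nondentable set. Suppose that it does, and take $Z_l$, $\xi_l$, and $a_l$ from Lemma~\ref{mart}. Define $\gamma_t\ge0$ by
\[
\gamma_t^2:=t^{-2}\sup_l\E\sum_{a=1}^d\psi_t(z_l^a)^2.
\]
By Jensen's inequality, these expectations are nondecreasing in $l$. Monotone convergence therefore gives
\begin{equation}\label{sum}
\sum_{t\in T}\gamma_t^2=\sup_l\E\sum_{a=1}^d\|z_l^a\|^2<\infty.
\end{equation}
From \eqref{Psi} and the identity $\psi_t(\xi_l)^2=\sum_a\psi_t(z_l^a-z_{l-1}^a)^2$ we obtain
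\begin{equation}\label{bounds}
\E\Psi_t(Z_l)\le\sqrt d\,t\gamma_t,\qquad\E\psi_t(\xi_l)^2\le4t^2\gamma_t^2.
\end{equation}

We claim that $\E\|\xi_l\|_\infty\to0$. Fix $t\in T$ and $\eta>0$. By \eqref{bounds}, there is $l_0$ with $\E\Psi_t(Z_l)\le\E\Psi_t(Z_{l_0})+\eta$ for all $l$. On each atom of $\mathcal F_{l_0}$ choose $S\in\mathcal S_t$ with $\la S,Z_{l_0}\ra\ge\Psi_t(Z_{l_0})-\eta$. The martingale property gives $\E\la S,Z_l\ra=\E\la S,Z_{l_0}\ra$ for $l\ge l_0$, and hence
\begin{equation}\label{defect}
\E\big(\Psi_t(Z_l)-\la S,Z_l\ra\big)\le2\eta\quad\text{for }l\ge l_0.
\end{equation}
Since $S$ takes finitely many values, they are all supported in one set $\{1,\ldots,N\}$.

Let $l>l_0$. Let $n>N$ be the least index with $|\xi_l(n)|=\|\xi_l-P_N\xi_l\|_\infty$, and put $v:=v(S,n)$. Both $n$ and $v$ are determined by $\mathcal F_{l-1}$ and $\xi_l$, so $a_l$ is independent of $(n,v,\xi_l)$. As $\sum_a|v_a|\ge1$, it follows that
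\[
\frac1d\,\E\|\xi_l-P_N\xi_l\|_\infty\le\E|v_{a_l}\xi_l(n)|=\E\big|\la v,Z_l(n)\ra-\la v,Z_{l-1}(n)\ra\big|.
\]
Apply \eqref{keyineq} pointwise to $Z_l$ and to $Z_{l-1}$. By \eqref{defect} and \eqref{bounds}, the last expectation is at most $4t\eta+2\sqrt d\,\gamma_t$.

The first $N$ coordinates of the entries of $Z_l$ form a bounded finite-dimensional martingale. It converges in mean, so $\E\|P_N\xi_l\|_\infty\to0$. Consequently,
\[
\limsup_{l\to\infty}\E\|\xi_l\|_\infty\le d\big(4t\eta+2\sqrt d\,\gamma_t\big).
\]
Let $\eta\downarrow0$ and then $t\to\infty$. Since $\gamma_t\to0$ by \eqref{sum}, the claim follows.

Because $\|\xi_l\|_\infty\le\|\xi_l\|=1$, we also have $\E\|\xi_l\|_\infty^2\to0$. Now \eqref{psi} and \eqref{bounds} yield
\[
1=\E\|\xi_l\|^2=\sum_{t\in T}t^{-2}\E\psi_t(\xi_l)^2\le\sum_{t\in T}\min\big\{\E\|\xi_l\|_\infty^2,\ 4\gamma_t^2\big\}.
\]
The right-hand side tends to zero by \eqref{sum} and dominated convergence. This contradiction finishes the proof.
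\end{proof}

The finite levels of the hierarchy do not exhaust the spaces covered by Theorem~\ref{c0}.

\begin{corollary}\label{infty}
The $\ell^2$-sum $X_\infty$ of the spaces $X_k$, $k\ge1$, has separable dual, satisfies $\kappa(X_\infty)=\infty$, and contains no copy of $c_0$.
\end{corollary}
\begin{proof}
The dual is an $\ell^2$-sum of separable spaces. The space $X_\infty$ contains $k$-nondentable sets for all $k$, so its threshold is infinite. By Theorems~\ref{c0} and \ref{main}, no $X_k$ contains $c_0$.

Suppose that the vectors $y_n=(y_n^k)_k\in X_\infty$ are equivalent to the unit vector basis of $c_0$. Put $\beta_k:=\sup_n\E\|\sum_{i\le n}\ve_iy_i^k\|^2$. Monotone convergence, as in \eqref{sum}, gives $\sum_k\beta_k<\infty$. We have $\|y_n^k\|^2\le\beta_k$ by Jensen's inequality, and $y_n^k\to0$ as $n\to\infty$ by (B2). Dominated convergence gives $\|y_n\|\to0$, a contradiction.
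\end{proof}

\section{Applications to Optimal Value Functions}\label{sec:opt}

We return to the conjugate formula of \cite[Theorem~5.3]{LMNW}, allowing several constraints. Let $\phi$ be a cost function on $X\times Y$, and let $F_1,\ldots,F_k\colon X\rightrightarrows Y$. We call these data \emph{admissible} if $\phi$ and all the functions $\delta_{\gph F_i}$ are admissible. As in \cite{LMNW}, the conjugate $F^*$ of a set-valued mapping is the support function of its graph.

Take $y^*\in Y^*$, $w_0\in D_\phi$, and $w_i\in\inte\cco(\gph F_i)$ for $1\le i\le k$. Define the perturbed data and their optimal value function by
\begin{gather*}
\widetilde\phi(x,y):=\phi\big(w_0+(x,y)\big)-\la y^*,y\ra,\qquad\gph\widetilde F_i:=\gph F_i-w_i,\\
\widetilde\mu(x):=\inf\big\{\widetilde\phi(x,y)\;\big|\;y\in\widetilde F_1(x)\cap\cdots\cap\widetilde F_k(x)\big\}.
\end{gather*}
We say that the \emph{conjugate formula is stable} if, for all these perturbations,
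\begin{equation}\label{formula}
\widetilde\mu^*(x^*)=\big(\widetilde\phi^*\ic\widetilde F_1^*\ic\cdots\ic\widetilde F_k^*\big)(x^*,0)\quad\text{for all }x^*\in X^*.
\end{equation}

\begin{theorem}\label{opt}
Let $X$ and $Y$ be Banach spaces, and let $k\ge1$.

{\bf(i)} Suppose that $k+1\ge\kappa(X\times Y)$. For admissible data, the conjugate formula is stable if and only if $\phi,F_1,\ldots,F_k$ are all int-nearly convex.

{\bf(ii)} Suppose that $k+1<\kappa(X\times Y)$. Then the formula is stable for some admissible data in which $\phi$ is Lipschitz, all graphs are closed, and none of $\phi,F_1,\ldots,F_k$ is int-nearly convex.
\end{theorem}
\begin{proof}
Put $g_0:=\phi(w_0+\cdot)$ and $g_i:=\delta_{\gph F_i}(w_i+\cdot)$. The definitions give
\[
\widetilde\mu^*(x^*)=(g_0+\cdots+g_k)^*(x^*,y^*),\qquad\widetilde\phi^*(u^*,v^*)=g_0^*(u^*,v^*+y^*),\qquad\widetilde F_i^*=g_i^*.
\]
The right-hand side of \eqref{formula} is therefore $(g_0^*\ic\cdots\ic g_k^*)(x^*,y^*)$. Thus stability of the formula is exactly the stable sum rule for $(\phi,\delta_{\gph F_1},\ldots,\delta_{\gph F_k})$. A set $\Omega$ is int-nearly convex if and only if $\epi\delta_\Omega=\Omega\times[0,\infty)$ is. Both assertions now follow from Proposition~\ref{reform} and Theorem~\ref{char}.
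\end{proof}

\begin{corollary}
{\bf(i)} For one constraint mapping, stability of the conjugate formula characterizes int-near convexity among admissible data if and only if both $X$ and $Y$ have the RNP.

{\bf(ii)} Let $X=\R$. For every $k\ge1$ there is a Banach space $Y$ with separable dual for which this characterization fails with $k$ constraint mappings and holds with $k+1$.
\end{corollary}
\begin{proof}
A product of two spaces has the RNP exactly when both factors do, so (i) follows from Theorem~\ref{opt} and Corollary~\ref{rnp}. For (ii), let $Y$ be a closed hyperplane of $X_k$ through the origin. Then $\R\times Y$ is isomorphic to $X_k$, and $\kappa(\R\times Y)=k+2$ by Theorem~\ref{main}.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

For admissible data and formulas that are stable under translations and linear perturbations, the int-near convexity assumed in \cite{LMNW} is necessary precisely in spaces with the RNP. In every other Banach space the two-summand rule also holds for some closed nonconvex data. The largest number of summands that such data can support may be any integer from $2$ on, or there may be no largest number.

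Two questions remain. The first is whether the converse theorems persist when \eqref{rule} is required only for translates in a neighborhood of one given tuple, with a correspondingly local conclusion. The second is to describe the tuples obeying the stable sum rule without coercivity, where Remark~\ref{rem} shows that nonconvex examples occur even on the line.

\end{document}
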